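# Recovering Riemannian Geometry from Similarity Measures with Coarse Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Riemannian manifold from similarity measures when each object enters a single trial and is known only through the label of a zone of radius $r$. The positions and shapes of the zones are unknown. For closed $C^\infty$ manifolds with known bounds on their geometry, we prove that sufficiently many zone-level response moments determine the manifold and its metric tensor up to any prescribed power of $r$. Under logistic relative comparisons this holds for every such manifold. For pairwise responses with an unknown link, and with either additive i.i.d. noise or enough replicates, it holds for all surfaces. In higher dimensions the pairwise result uses a condition on Killing tensors, which generic, negatively curved and constant-curvature metrics satisfy.

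Under the same assumptions, suppose that the objects are a surjective Hölder function of recorded coordinates whose density is bounded below. The coordinates may have lower dimension than the manifold. Then $N$ trials recover the geometry with error $N^{-1/2+\eta}$ for any $\eta>0$, and the exponent $1/2$ is optimal. In contrast, the minimax error for distances between individual objects on a $d$-dimensional manifold is at least of order $N^{-1/(d+2)}$. The results concern sample size, not computation time.

## 1 Introduction

Learning the geometry of a data space usually proceeds in two stages. Coordinates are found first, and a Riemannian metric is then estimated in those coordinates [14]. Qiu and Dai [15] carried out the second stage from independent noisy similarity measures. Given an exact chart and two derivatives of smoothness, their bias and variance bounds yield an error of order $N^{-1/(d+4)}$ for continuous responses. They single out high-dimensional data as a main limitation, and propose to apply the method after dimension reduction, using a two-dimensional tSNE plot of MNIST as an example.

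Such a plot need not be a chart. If the manifold has higher dimension than the plot, no chart is possible. At best, points that are close in the plot are close on the manifold, as for a space-filling curve. The squared distance is then only Hölder continuous in the recorded coordinates, however smooth the manifold is (see [9] for the same loss in graphon models). The Taylor expansion behind local regression is unavailable, and it is not clear that curvature, or even the metric, can be estimated accurately.

A second line of work needs no coordinates [5, 6, 7, 8]. It compares each object with many others and uses those responses to locate it. For example, [8] recovers the distances among $n$ objects with error $n^{-2/(d+5)}$, up to logarithms, from about $n^2$ responses. These results need much less smoothness than ours, but they do not apply to the independent trials of [15], in which no object is used twice. Also related are inverse problems for unlabeled distance distributions [2, 13] and regression with Berkson errors [1], where the true covariate is scattered around the recorded one.

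We show that a chart is unnecessary in the setting of independent trials. We retain only a coarse label for each object, such as the cell of the plot in which it falls. The label confines the object to a ball of radius $r$, about which nothing else is known. Treating each zone as a point leaves an error of order $r$ in the distances. Nevertheless, the responses carry enough information to remove the effect of this blur on the geometry to every order in $r$.

The paper makes three contributions, all for closed $C^\infty$ manifolds of bounded geometry. First, we prove a stability theorem: response moments up to order $n$, known within $\varepsilon$, determine the manifold and its metric within $(\varepsilon+r^{n+1})^{1-\eta}$. Second, we analyze the blur that pairwise data cannot detect. It arises from Killing tensors of odd rank, and it is harmless on every surface and whenever these tensors are generated by Killing vector fields. Logistic relative comparisons need no such condition. Third, in these cases we obtain a nearly parametric rate from Hölder coordinates of any dimension, including dimension one. With an exact smooth chart, local polynomials of high degree would give such a rate. The point is that it survives when individual objects can no longer be located accurately.

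## 2 Background in Riemannian Geometry

For a Riemannian manifold $(\mathcal M,G)$ of dimension $d$, write $D=\operatorname{dist}^2$. Fix a sequence $\Lambda=(\Lambda_0,\Lambda_1,\dots)$ of numbers that are at least 2. Let $\mathfrak M(\Lambda)$ consist of the closed connected $C^\infty$ Riemannian manifolds with
$$2\le d\le\Lambda_0,\qquad \operatorname{diam}\le\Lambda_0,\qquad \operatorname{inj}\ge1/\Lambda_0,\qquad |\nabla^i Rm|\le\Lambda_i\quad(i\ge0).$$
Every closed connected smooth Riemannian manifold with $d\ge2$ belongs to some such class. There is $\tau_0>0$, depending only on $\Lambda$, with $10\tau_0<\operatorname{inj}$ and the following property. On balls of radius $10\tau_0$, the metric in normal coordinates and the transition maps have derivatives of each order bounded in terms of $\Lambda$ [4]. The same holds for $D$ on $\{\operatorname{dist}<10\tau_0\}$.

Without a chart, a metric can only be recovered up to a diffeomorphism. We therefore use the loss
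$$\ell_s(\hat{\mathcal M},\mathcal M)=\min\Big\{1,\ \inf_\Phi\|\Phi^*\hat G-G\|_{C^s(\mathcal M)}\Big\},\tag{2.1}$$
where $\Phi$ ranges over the diffeomorphisms $\mathcal M\to\hat{\mathcal M}$ and $\inf\emptyset=\infty$. A loss below 1 means that the dimension and topology are correct. The cases $s=0,1,2$ control the metric, the Christoffel symbols and the curvature.

A *Killing tensor* of rank $j$ is a smooth function $p$ on $T\mathcal M$ that is a homogeneous polynomial of degree $j$ on each tangent space, and for which $p(\dot\gamma)$ is constant along every geodesic $\gamma$. Those of rank one are the functions $\langle W,\cdot\rangle$ with $W$ a Killing vector field. Polynomials in these are called *decomposable*.

## 3 Moment Matching for Similarity Measurements

### 3.1 Probabilistic Modeling with Coarse Labels

A *zone system of resolution $r$* consists of probability measures $\mu_1,\dots,\mu_K$ on $\mathcal M$ and points $o_1,\dots,o_K$. We require that $\mu_a$ is supported in the closed ball $B(o_a,r)$ and that these balls cover $\mathcal M$. The zones may overlap, and the measures need not have densities.

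A trial involves $q=2$ or $q=3$ objects. We observe their labels $\mathbf a=(a_0,\dots,a_{q-1})$ and a response. Given the labels, the trials are independent, and the objects $X_i\sim\mu_{a_i}$ within a trial are independent and unobserved.

*Example 3.1.* We consider three scenarios, adapted from [15].

1. **Continuous response.** We observe $Y=\varphi(D(X_0,X_1))+\xi$. The noise $\xi$ is independent of the objects, has mean zero, and has the same law in every trial. This law and the link $\varphi$ are unknown.
2. **Replicated response.** We observe $Y_1,\dots,Y_n$, which are conditionally independent given $(X_0,X_1)$ and have conditional mean $\varphi(D(X_0,X_1))$, with $\varphi$ unknown. This covers binary judgments by $n$ raters, as well as noise that depends on location.
3. **Relative comparison.** We observe one binary $Y$ with
$$\mathbb P(Y=1\mid X_0,X_1,X_2)=\sigma\big(D(X_0,X_2)-D(X_0,X_1)\big),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$

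Fix $n\ge2$. For $1\le j\le n$, the *response moments* $R^j_{\mathbf a}$ are $\mathbb E(Y^j\mid\mathbf a)$ in scenario 1 and $\mathbb E(Y_1\cdots Y_j\mid\mathbf a)$ in scenario 2. In scenario 3 we use only $R^1_{\mathbf a}=\mathbb E(Y\mid\mathbf a)$, and $n$ is a free parameter.

A *model* consists of a manifold, a zone system and, where relevant, a link and a noise law, subject to the following conditions.

(A1) $\mathcal M\in\mathfrak M(\Lambda)$.

(A2) The link is smooth on $[0,\Lambda_0^2]$, with $|\varphi^{(i)}|\le\Lambda_i$ for all $i$, $\varphi'\ge1/\Lambda_0$, and $\varphi'(0)=1$.

(A3) For all $i$, we have $\mathbb E|\xi|^i\le\Lambda_i$ in scenario 1 and $\mathbb E(|Y_l|^i\mid X_0,X_1)\le\Lambda_i$ in scenario 2.

The condition $\varphi'(0)=1$ fixes the unit of length, which an unknown link leaves undetermined. In scenarios 1 and 2, the *true* manifold is subject to one further condition.

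(A4) Either $d=2$, or $\mathcal M$ has a finite Riemannian cover on which every Killing tensor of odd rank is decomposable.

Generic metrics satisfy (A4), because they have no nonzero Killing tensors of odd rank [12]. The same is true in negative curvature: ergodicity makes a Killing tensor constant on the unit tangent bundle, and an odd constant function is zero. Spheres [16] and complex projective spaces [3] satisfy (A4). So do flat tori, where dense geodesics force Killing tensors to be parallel. Hence every closed manifold of constant curvature satisfies the second alternative of (A4).

### 3.2 Stability below the Zone Size

**Theorem 3.1.** Fix $n\ge2$, an integer $s\ge0$, and $\eta\in(0,1)$. Consider two models in the same scenario, on $\mathcal M$ and $\hat{\mathcal M}$, with the same label set and both of resolution $r$. In scenarios 1 and 2, suppose that $\mathcal M$ satisfies (A4). If $\max_{\mathbf a,j}|R^j_{\mathbf a}-\hat R^j_{\mathbf a}|\le\varepsilon$, then
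$$\ell_s(\hat{\mathcal M},\mathcal M)\le C\,(\varepsilon+r^{n+1})^{1-\eta}.\tag{3.1}$$
In scenario 3, $C$ depends only on $(\Lambda,n,s,\eta)$. In scenarios 1 and 2 it may also depend on $(\mathcal M,\varphi)$. It never depends on $K$, on the zone systems, or on the second model.

*Proof.* See Sections S2 and S3 of the Supplement. $\square$

The idea is as follows. If the zones were points, the response moments would satisfy algebraic identities. For instance, the moments of the noiseless pair response would be the powers of its mean. In the second model, signed combinations of neighboring zones imitate point masses up to $O(r^{n+1})$. The same combinations of zones in the first model therefore nearly satisfy these identities. We show that this forces them to act like point masses in the first model too.

They need not be close to point masses. On a flat torus, let $\mu_a$ be the law of $o_a+U$ for a small random vector $U$. Replacing $U$ by $-U$ leaves the law of all pair data unchanged, so the skewness of the zones cannot be identified. Condition (A4) lets us remove such ambiguities without changing the metric.

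Theorem 3.1 suggests an estimator. Let $\bar R^j_{\mathbf a}$ be the sample version of $R^j_{\mathbf a}$, and suppose that each label tuple occurs in at least $N_0$ trials. Among all models, of any resolution $\hat r$, choose one that minimizes
$$\hat r^{\,n+1}+\max_{\mathbf a,j}|\hat R^j_{\mathbf a}-\bar R^j_{\mathbf a}|\tag{3.2}$$
up to an additive $N_0^{-1/2}$, and return its manifold $(\hat{\mathcal M},\hat G)$. For measurability, take the first such model in a countable list whose vectors $(\hat r,\hat R)$ are dense in the set of all such vectors. The estimator needs $\Lambda$ and $n$, but not $r$, $d$, the topology, the link or the noise law.

## 4 Rates of Convergence of the Estimated Metric Tensor

Throughout this section the true model satisfies (A1)–(A3), and also (A4) in scenarios 1 and 2. The constants in the upper bounds have the dependence stated in Theorem 3.1.

**Theorem 4.1.** For every $s$ and $\eta\in(0,1)$, the estimator (3.2) satisfies
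$$\mathbb E\,\ell_s(\hat{\mathcal M},\mathcal M)\le C\big(K^{\eta}N_0^{-1/2}+r^{n+1}\big)^{1-\eta}.$$

Now suppose that each object has a recorded coordinate $Z\in[0,1]^k$. The coordinates are i.i.d. with a density bounded below, and $X=T(Z)$ for an unknown $\alpha$-Hölder surjection $T:[0,1]^k\to\mathcal M$. Such maps exist for every $k\ge1$ with $\alpha=1/d$: compose a Peano curve with an exponential map. Comparing Hausdorff dimensions shows that always $\alpha\le k/d$.

**Corollary 4.2.** Let $0<\eta<1/2$ and $n=\lceil2k/(\alpha\eta)\rceil$. Given $N$ trials, label the objects by the cubes of side $1/\lceil N^{\eta/(4k)}\rceil$ that contain their coordinates. Then, for every $s$,
$$\mathbb E\,\ell_s(\hat{\mathcal M},\mathcal M)\le C N^{-1/2+\eta}.$$
Here $C$ also depends on $k$, $\alpha$, the Hölder constant and the lower bound on the density. In scenario 3 the bound is uniform over $\mathfrak M(\Lambda)$.

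The next result shows that the exponent $1/2$ is optimal, and that distances between individual objects are much harder to estimate.

**Proposition 4.3.** Consider scenario 3, or scenario 1 with identity link and standard normal noise. Let $Z$ be uniform, and fix $(\mathcal M,G)$ and an $\alpha$-Hölder surjection $T$. There is $c>0$ such that the following hold for all large $N$.

(a) Let $\mathcal M_\theta=(\mathcal M,\theta G)$. Even when $T$ is known, every estimator satisfies
$$\int_1^2\mathbb P_\theta\big(\ell_0(\hat{\mathcal M},\mathcal M_\theta)\ge cN^{-1/2}\big)\,d\theta\ge c.$$

(b) Let $(\mathcal M,G)$ be known, and let the coordinate map range over the $\alpha$-Hölder surjections with a sufficiently large fixed constant. There are two fixed points of $[0,1]^k$ such that the minimax absolute error for the distance between their images is at least
$$cN^{-\alpha/(2\alpha+k)}\ge cN^{-1/(d+2)}.$$

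*Proofs.* See Section S4 of the Supplement. $\square$

## 5 Discussion

Under our assumptions, dimension reduction need not preserve the dimension or the smooth structure of a data space. It is enough that small cells of the reduced coordinates correspond to small sets on the manifold. Similarity measures supply the remaining information.

Several restrictions remain. We assume bounds on derivatives of all orders, and the constants depend on the dimension and may grow rapidly as $\eta\to0$. All tuples of zones are sampled, including those that are far apart in the plot. Binary pair responses require replicates in our analysis. We do not know whether (A4) can be dropped for pair responses when $d\ge3$. Finally, we give no efficient algorithm for (3.2).

---

# Supplement

## S1 Additional Definitions

Let $\mathcal J^m_z$ be the space of functionals $P=\sum_{1\le|\beta|\le m}P^\beta\partial_\beta|_z$, written in normal coordinates at $z$. The coefficients form symmetric tensors of ranks $1,\dots,m$. This makes $\mathcal J^m$ a smooth vector bundle with a norm $|P|$ and a parallel transport. The rank-one part of $P$ is a tangent vector, and we write $|P|_\flat$ for the norm of the remaining part. Smooth sections of $\mathcal J^m$ are the differential operators of order at most $m$ that annihilate constants.

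The top coefficient of $P\in\mathcal J^j_z$ defines a homogeneous polynomial $p$ of degree $j$ on $T_z\mathcal M$, its *symbol*. If $f(z)=0$, then
$$P(f^j)=j!\,p(\nabla f(z)),\qquad P(f^i)=0\quad(i>j).\tag{S1.1}$$

Put $F=\varphi\circ D$ in scenarios 1 and 2. In scenario 3 put $F=\sigma\circ\Delta$, where $\Delta(z_0,z_1,z_2)=D(z_0,z_2)-D(z_0,z_1)$. A superscript $(i)$ on a functional or operator means that it acts on argument $i$, with the other arguments held fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ have the dependence stated in Theorem 3.1. They may also depend on the orders of derivatives and the degrees of polynomials involved.

## S2 The Linearized Problem

Fix $m\ge2$ and $0<\tau\le\tau_0$. A *field* is any choice of $P_z\in\mathcal J^m_z$ for each $z\in\mathcal M$. No regularity in $z$ is assumed.

### S2.1 Relative Comparisons

**Proposition S2.1.** Let $P$ be a field and $\omega$ a function on $\mathcal M^2$. Suppose that for all $z_0$, and all $z_1,z_2$ at distance less than $\tau$ from $z_0$,
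$$\Big|\sum_{i=0}^2P^{(i)}_{z_i}F+\sigma'(\Delta)\big(\omega(z_0,z_2)-\omega(z_0,z_1)\big)\Big|\le\zeta.\tag{S2.1}$$
Then $\sup_z|P_z|_\flat\le C\zeta$, where $C$ depends only on $(\Lambda,m,\tau)$.

*Proof.* Fix $z_0$, and write $z_i=\exp_{z_0}(t_iv_i)$ with $|v_i|=1$ and $0<t_i<\tau$. Then $\Delta=t_2^2-t_1^2$. For unit vectors $v_1,v_1',v_2,v_2'$, let $\Box$ denote the alternating sum over $\{v_1,v_1'\}\times\{v_2,v_2'\}$, with $t_1,t_2$ fixed.

Except for $P^{(0)}_{z_0}F$, each term in (S2.1) depends on only one of the two directions. Hence $|\Box P^{(0)}_{z_0}F|\le4\zeta$. Also $\Box P^{(0)}F=0$ when $P$ is a tangent vector. We claim the converse: if $\Box P^{(0)}F=0$ for all radii and directions, then $P$ is a tangent vector.

Suppose instead that $P$ has order $j\ge2$ and symbol $p\ne0$. Fix the directions and put $f_i=D(\cdot,z_i)-t_i^2$. Taylor expansion of $\sigma$ gives
$$\sum_{i=2}^j\sigma^{(i)}(\Delta)A_i(t_1,t_2)=0,\qquad A_i=\frac1{i!}\,\Box P(f_2-f_1)^i.\tag{S2.2}$$
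By the Leibniz rule each $A_i$ has *finite rank*: it is a finite sum of products of a function of $t_1$ and a function of $t_2$. By (S1.1), $A_j=2^j\,\Box p(t_1v_1-t_2v_2)$ is a polynomial in $(t_1,t_2)$.

Let $B=e^{t_1^2}+e^{t_2^2}$, so that $\sigma(\Delta)=e^{t_2^2}/B$. The derivative $\sigma^{(i)}$ is a polynomial in $\sigma$ of degree exactly $i+1$. Multiply (S2.2) by $B^j$. Every resulting term has finite rank, except possibly a nonzero multiple of $e^{(j+1)t_2^2}A_j/B$. Therefore $A_j/B$ has finite rank on $(0,\tau)^2$. The meromorphic functions $t_2\mapsto A_j/B$, indexed by $t_1\in(0,\tau)$, thus span a finite-dimensional space.

The denominator vanishes when $t_2^2\in t_1^2+\sqrt{-1}\,\pi(2\mathbb Z+1)$. These infinite sets of zeros are disjoint for distinct $t_1$. If $A_j\not\equiv0$, all but finitely many of the functions have a pole that none of the others has, so they are linearly independent. Hence $A_j\equiv0$ for every choice of directions.

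The coefficient of $t_1t_2^{j-1}$ now gives $\langle v_1-v_1',\nabla p(v_2)-\nabla p(v_2')\rangle=0$. Thus $\nabla p$ equals a constant vector $b$ on the unit sphere. Euler's identity gives $jp(v)=\langle b,v\rangle$ there. Differentiating along the sphere gives $(j-1)\langle b,e\rangle=0$ whenever $e\perp v$. Since $d\ge2$, we get $b=0$ and so $p=0$. This proves the claim.

Consequently $P\mapsto\sup|\Box P^{(0)}F|$ is a norm on the finite-dimensional space $\mathcal J^m_{z_0}/T_{z_0}\mathcal M$, which gives the estimate at $z_0$.

For uniformity, write $D$ in normal coordinates at $z_0$. As $(\mathcal M,z_0)$ varies, these functions form a precompact family in $C^\infty$. The claim used only smoothness and the identities $D(0,w)=|w|^2$ and $\nabla^{(0)}D(0,w)=-2w$, which pass to limits. Compactness therefore gives a uniform constant. $\square$

### S2.2 Pair Responses

Call a smooth differential operator $u$ *invisible* if $u1=0$ and
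$$(u^{(0)}+u^{(1)})\,g(D)=0\quad\text{on }\{\operatorname{dist}<10\tau_0\}$$
for every smooth function $g$. For a field $P$ and numbers $c=(c_2,\dots,c_m)$, define
$$E_j(z,z')=\big(P_z^{(0)}+P_{z'}^{(1)}\big)\big(F-F(z,z')\big)^j-c_j,\qquad 2\le j\le m,\quad\operatorname{dist}(z,z')<\tau.$$
These quantities do not depend on the rank-one part of $P$.

**Proposition S2.2.** Assume (A4). There is a finite-dimensional normed space $\mathcal U$ of invisible operators of order at most $m$ with the following property. If $|E_j|\le\zeta$ everywhere for all $j$, then some $u\in\mathcal U$ satisfies
$$\sup_z|P_z-u_z|_\flat+|c|\lesssim\zeta,\qquad \|u\|\lesssim\sup_z|P_z|+\zeta.$$

*Proof.* Discard the rank-one part of $P$. We first reduce to finite dimension by means of finitely many anchor points. A similar device is used for Killing tensors in [12].

Fix $z$. Suppose that $Q\in\mathcal J_z^m$ has no rank-one part and annihilates $(F(\cdot,y)-F(z,y))^j$ for all $2\le j\le m$ and all $y$ with $\operatorname{dist}(z,y)<\tau$. We have $\nabla^{(0)}F(z,y)=-2\varphi'(D)\exp_z^{-1}y$. Applying (S1.1) at the top order of $Q$ shows that $Q=0$.

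Finitely many points $y$ already give this injectivity, and they continue to do so near $z$. Cover $\mathcal M$ by finitely many such neighborhoods, and call the chosen points anchors. On each neighborhood, solve the equations $E_j(z,y)=0$ at its anchors $y$ for $P_z$ by least squares. Glue the solutions with a partition of unity. The result is a smooth field $\tilde P$ that depends linearly on $c$ and on the values of $P$ at the anchors, and $\sup|P-\tilde P|\lesssim\zeta$.

Thus $(\tilde P,c)$ lies in a fixed finite-dimensional space $\mathcal W$ and satisfies $\max_j\sup|E_j|\lesssim\zeta$. The left side is a seminorm on $\mathcal W$, so $(\tilde P,c)$ is within $O(\zeta)$ of its null space $\mathcal W_0$. It remains to show that each element of $\mathcal W_0$ has $c=0$, and that its field is an invisible operator plus a vector field. Choosing such operators for a basis of $\mathcal W_0$ then defines $\mathcal U$ and gives both estimates.

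So let $P$ be smooth, with $E_i\equiv0$ for all $i$. If $P$ has order at most one, then $c=0$ and we are done. Otherwise let $j\ge2$ be its order and $p\not\equiv0$ its symbol. The gradient of $F$ vanishes on the diagonal, so $E_j(z,z)=0$ gives $c_j=0$. Along a unit-speed geodesic, (S1.1) turns $E_j=0$ into
$$p(\dot\gamma(t))=(-1)^{j+1}p(\dot\gamma(0)),\qquad0<t<\tau.$$
Letting $t\to0$ shows that $j$ is odd, and then $p$ is a Killing tensor. By (A4), together with Proposition S2.3 below when $d=2$, it is decomposable on a finite cover.

By polarization, the lift of $p$ equals $\sum_l\lambda_l\langle W_l,\cdot\rangle^j$ for some Killing fields $W_l$. Each $W_l^{(0)}+W_l^{(1)}$ annihilates $g(D)$. The two summands commute and $j$ is odd, so their sum divides $(W_l^{(0)})^j+(W_l^{(1)})^j$. Hence $\sum_l\lambda_lW_l^j$ is invisible on the cover.

Average this operator over the sheets to obtain an operator $u$ on $\mathcal M$ with symbol $p$. It is invisible, because the lifts of a minimizing geodesic are minimizing and pair up the sheets over its endpoints. Now $P-u$ satisfies the same equations as $P$ and has lower order. Induction completes the proof. $\square$

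### S2.3 Surfaces

**Proposition S2.3.** Let $d=2$. Suppose that a smooth field $P$ of odd order $j\ge3$ satisfies $E_j\equiv E_{j-1}\equiv0$, and that its symbol $p$ is a Killing tensor. Then $p$ is decomposable on a finite cover.

*Proof.* Let $\kappa$ be the Gauss curvature. The constant-curvature case was noted after (A4), so assume that $\Omega=\{\nabla\kappa\ne0\}$ is nonempty.

*A differential equation along geodesics.* Since $2(j-1)>j$, evaluation on the diagonal gives $c_j=c_{j-1}=0$. Off the diagonal, $\operatorname{dist}$ is a smooth function of $F$. The two equations and (S1.1) therefore imply
$$\big(P_z^{(0)}+P_{z'}^{(1)}\big)\big(\operatorname{dist}-\operatorname{dist}(z,z')\big)^{j-1}=0.\tag{S2.3}$$
Let $\tilde p$ be the polynomial defined by the rank $j-1$ coefficient of $P$. If $f(z)=0$, $\nabla f(z)=v$ and $\nabla^2f(z)=a\,e\otimes e$, then expansion in normal coordinates gives
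$$P_z(f^{j-1})=(j-1)!\,\big[\tilde p(v)+\tfrac a2\,\partial_e^2p(v)\big].$$
Here $\partial_e$ is a directional derivative within the tangent plane.

Take $z=\gamma(t_0)$ and $z'=\gamma(t_1)$, with $t_0<t_1$, on a unit-speed geodesic with parallel unit normal $e$. Write $\partial_i=\partial/\partial t_i$. Let $J(t_0,t_1)$ solve $\partial_1^2J+\kappa J=0$, with $J=0$ and $\partial_1J=1$ at $t_1=t_0$. The Hessians of the distance at $z$ and $z'$ are $-\partial_0\log J\ e\otimes e$ and $\partial_1\log J\ e\otimes e$. Put $b(t)=\partial_e^2p(\dot\gamma(t))$. Since $\tilde p$ is even and $\partial_e^2p$ is odd, (S2.3) becomes
$$\big(b(t_0)\partial_0+b(t_1)\partial_1\big)\log J=-2\tilde p(\dot\gamma(t_0))-2\tilde p(\dot\gamma(t_1)).$$
The Wronskian identity gives $\partial_0\partial_1\log J=J^{-2}$. Applying $\partial_0\partial_1$ therefore yields
$$\partial_0\big(b(t_0)J^{-2}\big)+\partial_1\big(b(t_1)J^{-2}\big)=0.$$
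The function $J^{-2}-(t_1-t_0)^{-2}$ is smooth and equals $\kappa/3$ on the diagonal. Letting $t_1\to t_0$ gives
$$b'''+4\kappa b'+2\kappa'b=0.\tag{S2.4}$$

*Its meaning for $p$.* On the unit tangent bundle, with a local orientation, let $\mathsf X$ generate the geodesic flow, $\mathsf V$ the rotation of the fibers, and $\mathsf H$ the parallel motion in the direction $e$. The structure equations are
$$[\mathsf V,\mathsf X]=\mathsf H,\qquad[\mathsf V,\mathsf H]=-\mathsf X,\qquad[\mathsf X,\mathsf H]=\kappa\mathsf V.$$
Write a prime for $\mathsf X$ and put $w=\mathsf V^2p$. From $p'=0$ we obtain in turn
$$(\mathsf Vp)'=-\mathsf Hp,\qquad(\mathsf Hp)'=\kappa\mathsf Vp,\qquad w'=-2\mathsf H\mathsf Vp,$$
$$w''=2\mathsf H^2p-2\kappa w,\qquad(\mathsf H^2p)'=(\mathsf H\kappa)\mathsf Vp-\kappa w'.$$
Hence $w'''+4\kappa w'+2\kappa'w=2(\mathsf H\kappa)\mathsf Vp$. By homogeneity $b=w+jp$. The left side of (S2.4) is therefore
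$$2(\mathsf H\kappa)\mathsf Vp+2j\kappa'p=2\,\partial_{\nabla\kappa}p.$$
So at each point of $\Omega$, the polynomial $p$ depends on only one linear coordinate. Since $j$ is odd, it is the $j$th power of a real linear form.

*Extension beyond $\Omega$.* A real binary form of odd degree $j\ge3$ is such a power exactly when its Hessian determinant vanishes identically. Let $h$ be this determinant for $p$, regarded as a function on $T\mathcal M$. It vanishes over $\Omega$, and hence to infinite order over $\bar\Omega$.

A component $O$ of $\mathcal M\setminus\bar\Omega$ has constant curvature. There $p$ is locally a polynomial in Killing fields [16]. So $p$ is analytic on $O$, and its restriction to a small ball extends analytically to the model surface of that curvature. Choose a small open geodesic ball in $O$ whose boundary meets $\bar\Omega$. Exponential maps identify it with a model ball, smoothly up to the boundary. The analytic extension of $h$ vanishes to infinite order over a boundary point, so it vanishes identically. Thus $h=0$ over $O$.

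It follows that $p=\langle W,\cdot\rangle^j$ on all of $\mathcal M$ for a unique vector field $W$, and that $\langle W,\dot\gamma\rangle$ is constant along geodesics. Near any point, these constants along the geodesics from two suitable fixed points determine $W$ through a smooth invertible linear system. Hence $W$ is smooth, and it is a Killing field. $\square$

## S3 Proof of Theorem 3.1

Increasing $r$ or $\varepsilon$ preserves the hypotheses, so we may assume that $\varepsilon=r^{n+1}$. Since $\ell_s\le1$, we may also assume that $r$ is smaller than any fixed constant. Hats refer to the second model.

### S3.1 Coarse Comparison

In scenarios 1 and 2, the first moment at the labels $(a,a)$ gives $|\varphi(0)-\hat\varphi(0)|\lesssim r^2$. Since $\varphi(t)-\varphi(0)\asymp t$, and likewise for $\hat\varphi$, the first moment at $(a,b)$ then gives
$$\operatorname{dist}(o_a,o_b)+r\asymp\widehat{\operatorname{dist}}(\hat o_a,\hat o_b)+r.\tag{S3.1}$$
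In scenario 3 the labels $(a,a,b)$ give the same conclusion, because $F=\sigma(D(X_0,X_2))+O(r^2)$ for these labels.

For each $x\in\hat{\mathcal M}$, choose a label $a(x)$ with $\hat o_{a(x)}$ within $r$ of $x$. By (S3.1) the points $o_{a(x)}$ are $O(r)$-dense in $\mathcal M$.

Call $x$ and $y$ *near* if their distance is at most $\tau_1$. Here $\tau_1\le\tau_0$ is a constant so small that nearness implies $\operatorname{dist}(o_{a(x)},o_{a(y)})\le\tau_0$. Next fix $\tau\le\tau_0$ so small that $\operatorname{dist}(o_{a(x)},o_{a(y)})\le2\tau$ implies nearness. Both choices are possible by (S3.1). A tuple $\mathbf x=(x_0,\dots,x_{q-1})$ is near if each $x_i$ is near $x_0$.

### S3.2 Signed Combinations of Zones

We use the norming-set argument of [10, 17]. Fix $x\in\hat{\mathcal M}$ and a large constant $A$. For a polynomial $f$ of degree at most $n$ in normal coordinates at $x$, let $\|f\|$ be its maximum modulus on $B(x,Ar)$. By scaling, $|\nabla f|\lesssim\|f\|/(Ar)$ on $B(x,2Ar)$, with a constant independent of $A$.

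Some center $\hat o_a$ is within $r$ of a point where $\|f\|$ is attained. For $A$ large, this zone has $|\hat\mu_a(f)|\ge\|f\|/2$. Thus $|f(x)|\le2\max_a|\hat\mu_a(f)|$, where the maximum is over the centers within $(A+1)r$ of $x$. The Hahn–Banach theorem gives weights on these zones with
$$\sum_a|w_a(x)|\le2,\qquad\sum_aw_a(x)\hat\mu_a(f)=f(x)\quad\text{for all such }f.$$

Put $\hat\nu_x=\sum_aw_a(x)\hat\mu_a$ and $\nu_x=\sum_aw_a(x)\mu_a$, and write $\hat\nu_{\mathbf x},\nu_{\mathbf x}$ for the products over a tuple. By Taylor's theorem, $\hat\nu_{\mathbf x}(f)=f(\mathbf x)+O(\varepsilon)$ whenever $f$ has bounded derivatives near $\mathbf x$. The signed measure $\nu_x$ has mass one and total variation at most 2. By (S3.1) it is supported within $O(r)$ of $o_{a(x)}$.

In scenario 1, averaging over the noise acts on polynomials of degree at most $n$ as
$$\mathcal N=1+\sum_{i=2}^n\frac{\mathbb E\xi^i}{i!}\,\partial^i.$$
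This operator and its inverse are bounded, and $\hat{\mathcal N}\mathcal N^{-1}=1+\sum_{i=2}^nc_i\partial^i/i!$ for some bounded numbers $c_i$. In scenarios 2 and 3 put $c_i=0$. Apply the hypothesis on the moments to $\mathcal N^{-1}\psi$ in scenario 1, and to $\psi$ otherwise, and sum with the weights. For near $\mathbf x$ this gives
$$\nu_{\mathbf x}\big(\psi(F)\big)=\psi(\hat F(\mathbf x))+\sum_{i=2}^n\frac{c_i}{i!}\,\psi^{(i)}(\hat F(\mathbf x))+O(\varepsilon).\tag{S3.2}$$
In scenario 3 we assert (S3.2) only for $\psi(t)=t$. In scenarios 1 and 2 it holds for all polynomials $\psi$ of degree at most $n$ with bounded coefficients.

In these two scenarios, the choice $\psi(t)=t$ shows that $F=\hat F(\mathbf x)+O(r)$ on the support of $\nu_{\mathbf x}$. Now take $\psi(t)=(t-\hat F(\mathbf x))^i$. For $2\le i\le n$ this gives $c_i=O(r)$. For $i>n$, both sides of (S3.2) are $O(\varepsilon)$. Hence (S3.2) holds for polynomials of any fixed degree with bounded coefficients.

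### S3.3 Removing the Blur

Let $\mathrm{ev}_z$ denote evaluation at $z$. Consider the following statement.

> $H(\delta,m)$: We have $|c|\lesssim\delta$. For every $x\in\hat{\mathcal M}$ there are $z_x\in\mathcal M$ within $O(r)$ of $o_{a(x)}$ and $P_x\in\mathcal J^m_{z_x}$ with $|P_x|\lesssim\delta$, such that (S3.2) holds with $\nu_x$ replaced by $\mathrm{ev}_{z_x}+P_x$.

We repeatedly use the following fact. If each factor of $\nu_{\mathbf x}$ is changed by $O(\varepsilon)$ as a functional on some fixed $C^l$, then (S3.2) is preserved. To see this, change one factor at a time, and note that $\psi(F)$ has bounded derivatives of every order near the relevant points.

The statement $H(r,n)$ holds. Indeed, take $z_x=o_{a(x)}$, and define $\mathrm{ev}_{z_x}+P_x$ by applying $\nu_x$ to the Taylor polynomial of degree $n$ at $z_x$.

We show that for $r^n\le\delta\le r$ and $m\ge n$,
$$H(\delta,m)\ \Longrightarrow\ H(r\delta,m'),\qquad m'=m(n+1)+n.\tag{S3.3}$$
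Note that $\varepsilon\le r\delta$ and $\delta^2\le r\delta$.

*Step 1: linearization.* Let $\mathbf x$ be near, and put $\mathbf z=(z_{x_i})_i$. Taking $\psi(t)=t$ gives
$$F(\mathbf z)-\hat F(\mathbf x)=O(\delta).\tag{S3.4}$$
In scenarios 1 and 2, take $\psi(t)=(t-F(\mathbf z))^j$ for $2\le j\le m$, and put $c_j=0$ for $j>n$. The term containing both $P_{x_0}$ and $P_{x_1}$ is $O(\delta^2)$. By (S3.4), the right side of (S3.2) is $c_j+O(\delta^2+\varepsilon)$. Thus
$$\big(P^{(0)}_{x_0}+P^{(1)}_{x_1}\big)\big(F-F(\mathbf z)\big)^j-c_j=O(r\delta).\tag{S3.5}$$
In scenario 3, put $\omega(x,y)=D(z_x,z_y)-\hat D(x,y)$. By (S3.4),
$$\omega(x_0,x_2)-\omega(x_0,x_1)=\Delta(\mathbf z)-\hat\Delta(\mathbf x)=O(\delta).$$
Expanding $\sigma$ to first order in (S3.2) gives
$$\sum_{i=0}^2P^{(i)}_{x_i}F+\sigma'(\Delta(\mathbf z))\big(\omega(x_0,x_2)-\omega(x_0,x_1)\big)=O(r\delta).\tag{S3.6}$$

*Step 2: the linear estimates.* For each $z\in\mathcal M$, select $x(z)$ with $z_{x(z)}$ within $O(r)$ of $z$, and transport $P_{x(z)}$ to $z$. This defines a field on $\mathcal M$. If $\operatorname{dist}(z,z')<\tau$, then $x(z)$ and $x(z')$ are near.

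The coefficients in (S3.5) and (S3.6) are smooth functions of the base points, and the quantities they multiply are $O(\delta)$. Moving the base points therefore costs $O(r\delta)$. So Proposition S2.2 or S2.1 applies with $\zeta=O(r\delta)$, where in the latter we use the function $\omega(x(z),x(z'))$. We obtain $|c|\lesssim r\delta$, and an operator $u$ with $\|u\|\lesssim\delta$ that is within $O(r\delta)$ of the field in $|\cdot|_\flat$. This operator is invisible in scenarios 1 and 2, and zero in scenario 3.

The same $u$ works for every $x\in\hat{\mathcal M}$, whether or not it was selected. Change the selection at the single point $z_x$ to $x$, and let $u^*$ be the resulting operator. Then $|u-u^*|_\flat\lesssim r\delta$ away from that point, and hence also at it by continuity. Consequently
$$P_x=u_{z_x}+V_x+O(r\delta),\qquad V_x\in T_{z_x}\mathcal M,\quad|V_x|\lesssim\delta.\tag{S3.7}$$

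*Step 3: cancelling $u$.* Put $S=\sum_{i=0}^n(-u)^i/i!$ and $\nu'_x=(\mathrm{ev}_{z_x}+P_x)\circ S$. In scenario 3, $S$ is the identity. In the other scenarios, $u^{(0)}$ and $u^{(1)}$ commute, so
$$S^{(0)}S^{(1)}=\sum_{i=0}^n\frac{(-u^{(0)}-u^{(1)})^i}{i!}+\big(\text{terms with at least }n+1\text{ factors }u\big).$$
Since $u$ is invisible and $\mathcal U$ is finite-dimensional, $S^{(0)}S^{(1)}\psi(F)=\psi(F)+O(\delta^{n+1})$ in every $C^l$ norm near the relevant points. Thus (S3.2) holds for $\nu'_x$. By (S3.7),
$$\nu'_x=\mathrm{ev}_{z_x}+V_x+Q_x,\qquad Q_x\in\mathcal J^{m(n+1)}_{z_x},\quad|Q_x|\lesssim r\delta.$$

*Step 4: moving the base point.* Put $z'_x=\exp_{z_x}V_x$. Define $\mathrm{ev}_{z'_x}+P'_x$ by applying $\nu'_x$ to the Taylor polynomial of degree $m'$ at $z'_x$. The derivatives of the Taylor remainder up to order $m(n+1)$ are $O(\delta^{n+1})$ at $z_x$, so (S3.2) is preserved. If $f$ is a nonconstant monomial of degree at most $m'$ in normal coordinates at $z'_x$, then
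$$P'_xf=f(z_x)+V_xf+O(r\delta)=f(z'_x)+O(r\delta)=O(r\delta).$$
This proves (S3.3).

After $n$ applications we reach $\delta=r^{n+1}=\varepsilon$. Let $\Psi(x)$ be the final point $z_x$. Taking $\psi(t)=t$ once more gives
$$\varphi\big(D(\Psi x,\Psi y)\big)=\hat\varphi\big(\hat D(x,y)\big)+O(\varepsilon)\qquad\text{for near }x,y.\tag{S3.8}$$
In scenario 3, use the tuple $(x,x,y)$ and take $\varphi=\hat\varphi$ to be the identity. Moreover, $\Psi$ has $O(r)$-dense image, and (S3.1) gives
$$\operatorname{dist}(\Psi x,\Psi y)+r\asymp\widehat{\operatorname{dist}}(x,y)+r\qquad\text{for all }x,y.\tag{S3.9}$$

### S3.4 Construction of the Diffeomorphism

This step uses the classical method of distance coordinates and centers of mass [11]. Setting $x=y$ in (S3.8) gives $\varphi(0)-\hat\varphi(0)=O(\varepsilon)$. Since both links have derivative 1 at zero and derivative bounded below,
$$D(\Psi x,\Psi y)=\hat D(x,y)+O\big(\hat D(x,y)^2+\varepsilon\big)\qquad\text{for near }x,y.$$

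Fix $x$ and a small constant $\rho$, and put $y_i=\exp_x(\rho e_i)$ for an orthonormal basis $(e_i)$. In a normal ball of radius $O(\rho)$, squared distances agree with the Euclidean ones up to $O(\rho^4)$. Hence the vectors $\exp_{\Psi x}^{-1}\Psi y_i$ have Gram matrix $\rho^2I+O(\rho^4+\varepsilon)$. In particular $\hat d\le d$.

Conversely, start from an orthonormal basis at $\Psi x$, and approximate the corresponding points at distance $\rho$ by points in the image of $\Psi$. By (S3.9) their preimages are within $O(\rho)$ of $x$. They give $d$ vectors at $x$ with Gram matrix $\rho^2I+O(\rho^4+r)$. Thus $\hat d=d$.

By the inverse function theorem, $\chi=(\varphi(D(\cdot,\Psi y_i)))_{i\le d}$ is a chart on a ball of fixed radius about $\Psi x$. It and its inverse have bounded derivatives of each order. Let $\hat\chi=(\hat\varphi(\hat D(\cdot,y_i)))_{i\le d}$. By (S3.8) and (S3.9), the map $\chi^{-1}\circ\hat\chi$ is defined on a ball of fixed radius about $x$. It has bounded derivatives of each order and is within $O(\varepsilon)$ of $\Psi$.

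Take a partition of unity with bounded derivatives, subordinate to boundedly many of these balls. Let $\Phi$ be the Riemannian center of mass of the local maps with these weights. By the implicit function theorem, $\Phi:\hat{\mathcal M}\to\mathcal M$ has bounded derivatives of each order. It is within $O(\varepsilon)$ of $\Psi$.

On a fixed neighborhood of the diagonal, the function
$$\Theta(x,y)=\varphi\big(D(\Phi x,\Phi y)\big)-\hat\varphi\big(\hat D(x,y)\big)$$
is therefore $O(\varepsilon)$ and has bounded derivatives of each order. Interpolating between $C^0$ and $C^l$, with $l\ge(s+2)/\eta$, gives $\|\Theta\|_{C^{s+2}}\lesssim\varepsilon^{1-\eta}$ on a smaller neighborhood. On the diagonal, $-\frac12\partial_x\partial_y\Theta=\Phi^*G-\hat G$. Hence
$$\|\Phi^*G-\hat G\|_{C^s}\lesssim\varepsilon^{1-\eta}.$$

In particular $d\Phi$ has a bounded inverse. So $\Phi$ is a covering map and is injective on balls of a fixed radius. If $\Phi x=\Phi y$, then (S3.9) puts $x$ and $y$ within $O(r)$ of each other, so $x=y$. Thus $\Phi$ is a diffeomorphism whose inverse has bounded derivatives of each order. Using $\Phi^{-1}$ in (2.1) proves (3.1). $\square$

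## S4 Proofs of the Rates

*Proof of Theorem 4.1.* Let $\epsilon_N=\max_{\mathbf a,j}|\bar R^j_{\mathbf a}-R^j_{\mathbf a}|$. Comparing the estimator with the true model in (3.2) gives
$$\hat r^{\,n+1}+\max_{\mathbf a,j}|\hat R^j_{\mathbf a}-R^j_{\mathbf a}|\le r^{n+1}+2\epsilon_N+N_0^{-1/2}.$$
By (A3) and the Marcinkiewicz–Zygmund inequality, each of the at most $nK^3$ sampling errors has $L^l$ norm $O(N_0^{-1/2})$ for every fixed $l\ge2$. Taking $l\ge3/\eta$ gives $\mathbb E\epsilon_N\lesssim K^\eta N_0^{-1/2}$. Now apply Theorem 3.1 at resolution $\max(r,\hat r)$, followed by Jensen's inequality. $\square$

*Proof of Corollary 4.2.* The conditional laws of $T(Z)$ given the cubes form a zone system with $K\asymp N^{\eta/4}$ and $r\lesssim N^{-\alpha\eta/(4k)}$. The choice of $n$ gives $r^{n+1}\lesssim N^{-1/2}$. By the Chernoff bound, $N_0\gtrsim N/K^3$ outside an event of probability $O(N^{-1})$. Conditionally on the labels, outside this event, Theorem 4.1 bounds the risk by a constant times
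$$\big(K^2N^{-1/2}\big)^{1-\eta}\lesssim N^{-(1-\eta)^2/2}\le N^{-1/2+\eta}.$$
On the exceptional event the loss is at most 1. $\square$

*Proof of Proposition 4.3.* In both response models, the Kullback–Leibler divergence for one trial is at most the expected squared change in $D$ or $\Delta$. We use Le Cam's two-point bound: when the total divergence is bounded, the two error probabilities of any test have a sum bounded away from zero.

(a) The total divergence between $\theta$ and $\theta+N^{-1/2}$ is bounded. The volumes of the two manifolds differ by an amount of order $N^{-1/2}$. For $c$ small, no manifold has $\ell_0$ loss below $cN^{-1/2}$ for both. The two failure probabilities therefore have a sum bounded below. Integrating over $\theta$ proves the claim.

(b) Put $T_0(z)=T(\min(2z^1,1),z^2,\dots,z^k)$. This map is already onto on the half-cube $\{z^1\le1/2\}$. Fix an interior point $z$ with $z^1=3/4$, and a point $z'$ in that half-cube with $T_0(z')\ne T_0(z)$. Choose a smooth flow $\phi_t$ on $\mathcal M$ that, for small $t$, moves $T_0(z)$ at unit speed along a minimizing geodesic to $T_0(z')$.

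Let $b$ be a smooth compactly supported bump function with $b(0)=1$. For small $h$, put
$$T_1(y)=\phi_{h^\alpha b((y-z)/h)}\big(T_0(y)\big).$$
This is an $\alpha$-Hölder surjection whose constant is bounded independently of $h$. The distance between the images of $z$ and $z'$ differs by exactly $h^\alpha$ between $T_0$ and $T_1$. A trial is affected with probability $O(h^k)$, and then $D$ or $\Delta$ changes by $O(h^\alpha)$. The total divergence is therefore $O(Nh^{k+2\alpha})$. Taking $h=N^{-1/(2\alpha+k)}$ gives the first bound, and the second follows from $\alpha\le k/d$. $\square$
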